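# OPTIMAL BANDWIDTHS FOR LEARNING FUNCTIONS ON SURFACES: A SHARP ISOPERIMETRIC INEQUALITY FOR THE FEATURE RANK

Claude

*Autonomous unpublished manuscript*

## Abstract

The exponentials with frequencies in a finite set $\Gamma\subset\mathbb Z^n$, restricted to a bandlimited surface, span a space of some dimension $r(\Gamma)$. This is the number of labeled samples needed to learn a function of bandwidth $\Gamma$ on the surface. The erosion formula of Zou and Jacob gives $r(\Gamma)$ for convex $\Gamma$, but can greatly overestimate it otherwise. We determine how small $r(\Gamma)$ can be. Fix an irreducible surface in dimension $n\ge2$ whose Newton polytope $Q$ has positive volume. As $m\to\infty$, the minimum of $r(\Gamma)$ over all sets of $m$ frequencies is $(n+o(1))(\operatorname{vol}Q/\iota)^{1/n}m^{1-1/n}$, where $\iota$ is the index of the lattice generated by differences of the surface's frequencies. The same formula, with $\iota=1$, holds for unions of surfaces under an aperiodicity condition that cannot be dropped. For these surfaces we also determine $r(\Gamma)$ for every $\Gamma$ up to a logarithmic factor.

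**Index Terms**— bandlimited surfaces; feature rank; Newton polytope; isoperimetry; optimal transport

## 1. INTRODUCTION

A function is cheaper to learn when its inputs are confined to a surface. Zou and Jacob [1, 2] quantified this for the zero set of a trigonometric polynomial $\psi$ of bandwidth $\Lambda$. They represent a function of bandwidth $\Gamma$ by its values at $|\Gamma|-|\Gamma\ominus\Lambda|$ anchor points, where $\Gamma\ominus\Lambda=\{b:b+\Lambda\subset\Gamma\}$.

This paper asks how far that saving can be pushed by the choice of $\Gamma$. The erosion count cannot answer the question, because for non-convex $\Gamma$ it is only an upper bound on the true dimension $r(\Gamma)$. For example, let $\Lambda=\{-1,0,1\}^n$, and let $\Gamma$ consist of $\Lambda$ and the points of $2\mathbb Z^n$ in a large cube. The count is $|\Gamma|-O(1)$. Comparison with the full cube shows that $r(\Gamma)=O(|\Gamma|^{1-1/n})$.

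Our main result, Proposition 2, accounts for all such hidden relations. Let $\psi$ be the minimal polynomial of the surface, let $Q=\operatorname{conv}\Lambda$, and suppose that no nonzero shift of $\psi$ shares a factor with $\psi$. Then

$$\min_{|\Gamma|=m} r(\Gamma)=\big(n\operatorname{vol}(Q)^{1/n}+o(1)\big)\,m^{1-1/n}\qquad(m\to\infty),\tag{1}$$

and dilates of $Q$ are asymptotically optimal. When $Q$ is a cube, no choice of frequencies improves the leading term of the count in [1]. For other surfaces, the best choice can beat every rectangular bandwidth by a factor $(n!)^{1/n}\ge n/e$.

Proposition 1 replaces the erosion formula for an individual $\Gamma$. If some irreducible factor of $\psi$ has a Newton polytope of positive volume, then $r(\Gamma)$ is the discrete $(n-1)$-dimensional Hausdorff content of $\Gamma$, up to a factor $O(\log 2|\Gamma|)$.

Three earlier results are closest to (1).

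**(i)** Ruzsa's sumset theorem [3] (see also [4]) implies that the right side of (1) is the minimum of the erosion count when $\Lambda-\Lambda$ generates $\mathbb Z^n$. This gives no lower bound on $r(\Gamma)$. Section 5.2 shows that (1) can fail under Ruzsa's hypothesis.

**(ii)** The restriction theorems of Green [5] and Herzog and Popescu [6] give sharp bounds for a space of forms modulo a *general* form. There the Newton polytope is a simplex. Here the surface is fixed, need not be generic, and $\Gamma$ may be tailored to its coefficients.

**(iii)** The counts in [1, 2], and the planar count in [7], are exact for rectangular bandwidths. Our lower bounds apply to all frequency sets.

## 2. BACKGROUND

Let $n\ge2$, $\mathbb T^n=\mathbb R^n/\mathbb Z^n$ and $e_k(x)=\exp(j2\pi k^Tx)$. We identify $e_k$ with the Laurent monomial $z^k$. Consider

$$\psi=\sum_{k\in\Lambda}c_ke_k\quad(c_k\ne0),\qquad \mathcal X=\{x\in\mathbb T^n:\psi(x)=0\}.$$

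The Newton polytope of a Laurent polynomial is the convex hull of its support. Newton polytopes add under multiplication. That of $\psi$ is $Q$.

As in [2], we always take $\psi$ to be *minimal*: it is a product of pairwise non-associate irreducible Laurent polynomials, each vanishing on some real-analytic hypersurface patch in $\mathbb T^n$.

If a Laurent polynomial $f$ vanishes on a nonempty open part of the patch of a factor $p$, then $p$ divides $f$. Otherwise their common zeros would have complex dimension at most $n-2$, and would meet the totally real torus in real dimension at most $n-2$. Thus $f$ vanishes on $\mathcal X$ exactly when $\psi$ divides $f$.

Define

$$W(\Gamma)=\operatorname{span}\{e_k|_{\mathcal X}:k\in\Gamma\},\qquad r(\Gamma)=\dim W(\Gamma).$$

This is the largest rank of the feature matrix $[e_k(x_i)]$ over samples $x_i\in\mathcal X$. Any $r(\Gamma)$ samples with independent feature vectors serve as anchors in [1, Proposition 3]. With fewer samples, some nonzero element of $W(\Gamma)$ vanishes on all of them, so no method can recover every function.

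The function $r$ is monotone, subadditive and translation invariant. The relations $e_b\psi=0$ on $\mathcal X$ give

$$r(\Gamma)\le|\Gamma|-|\Gamma\ominus\Lambda|.\tag{2}$$

Equality holds if $\Gamma=\operatorname{conv}(\Gamma)\cap\mathbb Z^n$. Indeed, if $g\psi$ is supported in such a set, additivity of Newton polytopes puts the support of $g$ in $\Gamma\ominus\Lambda$.

We call $\psi$ *aperiodic* if $\psi$ and $\psi(\cdot+\alpha)$ are coprime for every nonzero $\alpha\in\mathbb T^n$. For irreducible $\psi$, this says exactly that $\Lambda-\Lambda$ generates $\mathbb Z^n$. Every irreducible factor of an aperiodic $\psi$ is aperiodic, so its Newton polytope has positive volume.

A *cube of side $s$* is a translate of $\{0,\dots,s-1\}^n$ in $\mathbb Z^n$. The *$s$-grid* is the tiling by the translates with corners in $s\mathbb Z^n$. Positive constants $c,C$ depend only on $\psi$ and $n$, and may change from line to line.

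## 3. FEATURE RANK OF AN ARBITRARY BANDWIDTH

In this section we assume that some irreducible factor $p$ of $\psi$ has a Newton polytope of positive volume.

### 3.1. A lower bound from curvature

Curvature makes distant frequencies nearly orthogonal on the surface. The same principle underlies Ingham inequalities on curves [8].

**Lemma 1:** *For every nonempty finite $F\subset\mathbb Z^n$,*

$$r(F)\ge c|F|\Big/\max_{k\in F}\sum_{l\in F}(1+|k-l|)^{1-n}.$$

*Proof.* We first show that the patch of $p$ has nonzero Gaussian curvature somewhere. Suppose not. On a nonempty open subset, the Gauss map then has constant rank less than $n-1$. Its level sets there are pieces of affine subspaces [9], so each point $x$ of this subset lies on a segment in the patch.

By analyticity, $p$ vanishes on the whole line through this segment, and hence on its closure in $\mathbb T^n$. The closure is a coset of a subtorus of positive dimension. Therefore $\partial_wp(x)=0$ for some $w\in\mathbb Z^n\setminus\{0\}$.

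By Baire's theorem, a single $w$ works on a nonempty open part of the patch, so $p$ divides $\partial_wp$. Comparing Newton polytopes gives $\partial_wp=\lambda p$ for a constant $\lambda$. Thus $w^Tk$ is constant on the support of $p$, a contradiction.

Choose a probability measure $\sigma$ with a smooth, compactly supported density on the curved part of the patch. Stationary phase gives $|\hat\sigma(k)|\le C(1+|k|)^{-(n-1)/2}$ [10, Ch. VIII]. The Gram matrix $G$ of $\{e_k:k\in F\}$ in $L^2(\sigma)$ has trace $|F|$ and rank at most $r(F)$. The lemma follows from $(\operatorname{tr}G)^2\le\operatorname{rank}(G)\sum_{k,l}|G_{kl}|^2$. ∎

### 3.2. Rank and Hausdorff content

Let $\mathcal H(\Gamma)$ be the minimum of $\sum_i s_i^{n-1}$ over all covers of $\Gamma$ by cubes of sides $s_i\ge1$.

**Proposition 1:** *Suppose that some irreducible factor of $\psi$ has a Newton polytope of positive volume. Then every nonempty finite $\Gamma$ satisfies*

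$$\frac{c\,\mathcal H(\Gamma)}{\log(2|\Gamma|)}\le r(\Gamma)\le C\,\mathcal H(\Gamma).$$

*Proof.* By (2), a cube of side $s$ has rank at most $Cs^{n-1}$. Subadditivity gives the upper bound.

For the lower bound we use a discrete form of Frostman's construction. Choose a maximal $F\subset\Gamma$ with at most $s^{n-1}$ points in each cube of the $s$-grid, for all $s=1,2,4,\dots$. By maximality, every point of $\Gamma$ lies in a cube where equality holds. The maximal such cubes are disjoint, so $\mathcal H(\Gamma)\le|F|$. For $k\in F$, summing over dyadic distances gives

$$\sum_{l\in F}(1+|k-l|)^{1-n}\le C\sum_{i\ge0}\min\{1,|F|2^{-i(n-1)}\}\le C\log(2|F|).$$

Apply Lemma 1 to $F$. ∎

Lemma 1 also shows that a bandwidth of small rank cannot be widely scattered.

**Lemma 2:** *Given $C_0,\eta>0$, there is $N$ with the following property. If $|\Gamma|=R^n\ge1$ and $r(\Gamma)\le C_0R^{n-1}$, then all but $\eta R^n$ points of $\Gamma$ lie in $N$ cubes of side at most $2R$.*

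*Proof.* Let $0<\kappa<1$. Let $F$ be the part of $\Gamma$ in those cubes of the $\lceil R\rceil$-grid that contain at most $\kappa R^n$ points of $\Gamma$. The rest of $\Gamma$ occupies at most $1/\kappa$ cubes.

For $t\ge1$, a ball of radius $tR$ contains at most $Ct^n\kappa R^n$ points of $F$. The sum of $(1+|l|)^{1-n}$ over any $q$ lattice points is at most $Cq^{1/n}$. Hence, for every $k$,

$$\sum_{l\in F}(1+|k-l|)^{1-n}\le CR\,(t\kappa^{1/n}+t^{1-n}).$$

Lemma 1 gives $|F|\le CC_0(t\kappa^{1/n}+t^{1-n})R^n$. Choose $t$ large and then $\kappa$ small. ∎

## 4. OPTIMAL BANDWIDTHS FOR LEARNING ON SURFACES

We now find the largest saving that a fixed surface allows.

**Proposition 2:** *Fix a minimal polynomial $\psi$ in $n\ge2$ variables, and let $m\to\infty$.*

**(a)** *If $\psi$ is aperiodic, then (1) holds.*

**(b)** *If $\psi$ is irreducible and $\operatorname{vol}Q>0$, then (1) holds with $\operatorname{vol}(Q)/\iota$ in place of $\operatorname{vol}(Q)$. Here $\iota$ is the index in $\mathbb Z^n$ of the lattice generated by $\Lambda-\Lambda$.*

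The lower bound has three steps. We show that $W(\Gamma)$ almost contains the features of whole cubes around most points of $\Gamma$. We then obtain independent features from any convex function. Finally, optimal transport supplies a convex function that puts many of these features in the cubes.

### 4.1. Filling the holes of a bandwidth

Call a cube $B$ of side $\ell$ *$\varepsilon$-filled* by $\Gamma$ if

$$r(\Gamma\cup B)\le r(\Gamma)+\varepsilon\ell^{n-1}.$$

The next proof compares two traces, as in Landau's density argument [11], on the complexification of the surface.

**Lemma 3:** *Let $\psi$ be aperiodic. Given $N,\varepsilon,\ell_0>0$, there is $\ell_1$ with the following property. Suppose that $R\ge\ell_1$, that $1\le|\Gamma|\le R^n$, and that $\Gamma$ lies in $N$ cubes of side at most $2R$. Then, for some $\ell\in[\ell_0,\ell_1]$, all but $\varepsilon R^n$ points of $\Gamma$ lie in $\varepsilon$-filled cubes of the $\ell$-grid.*

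*Proof. Step 1: an approximate projection.* Multiply $\psi$ by a monomial to obtain a polynomial divisible by no $z_i$. Let $d$ be its degree, and let $V\subset\mathbb{CP}^n$ be the closure of its complex zero set. Put $\Delta_L=\{k\in\mathbb Z_{\ge0}^n:|k|_1\le L\}$. For large $L$,

$$r_L:=r(\Delta_L)=\binom{L+n}{n}-\binom{L-d+n}{n}\sim\frac{dL^{n-1}}{(n-1)!}.$$

Represent projective points by unit vectors, and use the Fubini–Study metric with $\cos\operatorname{dist}(z,w)=|\langle z,w\rangle|$. We need two standard facts about the volume of a projective hypersurface [12]. Its total volume is $d\pi^{n-1}/(n-1)!$, and its volume in any ball of radius $t$ is at most $Ct^{2n-2}$.

Since $\cos^2t\le e^{-t^2}$ on $[0,\pi/2]$, the second fact shows that

$$J_L(z)=(L/\pi)^{n-1}\int_V|\langle z,w\rangle|^{2L}\,dw$$

is bounded uniformly in $z$ and $L$. It tends to $0$ off $V$. By Laplace's method, it tends to $1$ at each smooth point of $V$.

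Define $u_z\in\mathbb C^{\Delta_L}$ by

$$u_z(k)=\Big(\frac{L!}{k_0!\cdots k_n!}\Big)^{1/2}z_0^{k_0}\cdots z_n^{k_n},\qquad k_0=L-|k|_1.$$

Then $\langle u_z,u_w\rangle=\langle z,w\rangle^L$. For a function $f$ on $\Delta_L$, set

$$A=(L/\pi)^{n-1}\int_Vu_zu_z^H\,dz,\qquad T(f)=A^{1/2}\operatorname{diag}(f)A^{1/2}.$$

Every linear relation among the exponentials on $\mathcal X$ also holds on $V$. Hence

$$\operatorname{rank}T(1_S)\le r(S)\qquad(S\subset\Delta_L).\tag{3}$$

For $\alpha\in\mathbb T^n$, let $\gamma_\alpha(k)=e_k(\alpha)$ and $\alpha z=(z_0,e^{j2\pi\alpha_1}z_1,\dots,e^{j2\pi\alpha_n}z_n)$. Since $\operatorname{diag}(\gamma_\alpha)u_z=u_{\alpha z}$, the Frobenius norm satisfies

$$\|T(\gamma_\alpha)\|^2=(L/\pi)^{n-1}\int_VJ_L(\alpha z)\,dz.\tag{4}$$

For $\alpha=0$, dominated convergence gives $\|A\|^2\sim r_L$. Also $\operatorname{tr}A\sim r_L$ and $\operatorname{rank}A\le r_L$. The $r_L$ largest eigenvalues of $A$ therefore satisfy

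$$\sum_{i\le r_L}(\lambda_i-1)^2=o(r_L).\tag{5}$$

For $\alpha\ne0$, aperiodicity gives $\alpha z\notin V$ for almost every $z\in V$. In that case (4) is $o(r_L)$.

*Step 2: choosing the scale.* Let $\rho(f)$ be the mean of $f$ on $\Delta_L$, and define

$$\Theta(f)=T(f)-\rho(f)A,\qquad D_L(\alpha)=\|\Theta(\gamma_\alpha)\|^2/r_L.$$

The functions $D_L$ are continuous and uniformly bounded, and $D_L(0)=0$. For $\alpha\ne0$, summing geometric series gives $\rho(\gamma_\alpha)\to0$. Thus $D_L\to0$ at every point of $\mathbb T^n$.

From now on let $L=2n\ell$. By (5), we may enlarge $\ell_0$ so that, for all $\ell\ge\ell_0$, at least $r_L-\varepsilon\ell^{n-1}/2$ eigenvalues of $A$ exceed $1/2$.

Fix $\delta>0$, to be chosen below in terms of $N$ and $\varepsilon$. The sets $\{\sigma:\int D_{2n\ell}\,d\sigma<\delta\}$, for $\ell\ge\ell_0$, form a weak-* open cover of the probability measures on $\mathbb T^n$. By compactness, those with $\ell\le\ell_1$ suffice for some $\ell_1$.

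Apply this to the probability measure $|\widehat{1_\Gamma}|^2d\alpha/|\Gamma|$. Write $f_b(k)=1_\Gamma(b+k)$. Since $\Theta$ is linear, Parseval's identity gives, for some $\ell\in[\ell_0,\ell_1]$,

$$\sum_{b\in\mathbb Z^n}\|\Theta(f_b)\|^2=r_L\int|\widehat{1_\Gamma}|^2D_L\,d\alpha\le\delta\,r_LR^n.\tag{6}$$

*Step 3: counting unfilled cubes.* The grid cubes meeting $\Gamma$ contain at most $N(4R)^n$ lattice points. Those in which $\Gamma$ has density below $\beta=\varepsilon/(2N4^n)$ therefore hold at most $\varepsilon R^n/2$ points of $\Gamma$.

Let $B=q+\{0,\dots,\ell-1\}^n$ be an unfilled grid cube of density at least $\beta$. For each of the $\ell^n$ points $b\in q-\{0,\dots,\ell-1\}^n$, we have $B\subset b+\Delta_L$. Consequently $\rho(f_b)\ge c\beta$, and

$$r_L-r\big(\Gamma\cap(b+\Delta_L)\big)\ge r(\Gamma\cup B)-r(\Gamma)>\varepsilon\ell^{n-1}.$$

By (3), $T(f_b)$ has rank below $r_L-\varepsilon\ell^{n-1}$. The Eckart–Young theorem, applied to $\rho(f_b)A$, gives $\|\Theta(f_b)\|^2\ge c\beta^2\varepsilon r_L$.

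Different cubes give disjoint sets of points $b$. By (6), these cubes contain at most $\delta R^n/(c\beta^2\varepsilon)$ lattice points in total. For small $\delta$, this is at most $\varepsilon R^n/2$. ∎

### 4.2. Independent features from convex functions

The following construction resembles the row selection of Canny and Emiris for sparse resultants [13]. It needs no genericity of the coefficients.

**Lemma 4:** *Let $\varphi:\mathbb R^n\to\mathbb R$ be convex and differentiable at all lattice points. Suppose that, for each $b\in\mathbb Z^n$, the function $v\mapsto\nabla\varphi(b)^Tv$ has a unique maximizer $v(b)$ on $Q$. Then the exponentials with frequencies in*

$$I=\mathbb Z^n\setminus\{b+v(b):b\in\mathbb Z^n\}$$

*are linearly independent on $\mathcal X$.*

*Proof.* Consider a nonzero multiple $g\psi$. Choose $b$ maximizing $\varphi$ on the support of $g$, and put $y=\nabla\varphi(b)$. By convexity, $y^Tb'\le y^Tb$ for every $b'$ in that support.

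If $b'+k=b+v(b)$ with $k\in\Lambda$, then $y^Tk\ge y^Tv(b)$. This forces $k=v(b)$ and $b'=b$. The coefficient of $g\psi$ at $b+v(b)$ is therefore $g_bc_{v(b)}\ne0$. So $g\psi$ is not supported in $I$. ∎

### 4.3. Choosing the convex function by optimal transport

We use the Brenier–McCann theorem in the following form [14, Theorems 2.12 and 4.8]. Let $f,g$ be compactly supported probability densities, with $g$ supported in $\{|y|\le\tau\}$. There is a convex $\tau$-Lipschitz function $\varphi$ on $\mathbb R^n$ such that

$$f=g(\nabla\varphi)\det D^2\varphi\qquad f\text{-almost everywhere}.$$

Here $D^2\varphi$ is the density of the absolutely continuous part of the distributional Hessian. Step 4 below follows Gromov's transport proof of the isoperimetric inequality, in its version with the Brenier map [15].

**Lemma 5:** *Let $\operatorname{vol}Q>0$ and $0<\eta<1$. Suppose that $\max_{v\in Q}|v|_\infty\le\ell\le R$ and that $\Gamma$ lies in $N$ cubes of side at most $2R$. Let $\mathcal B$ be a family of $\varepsilon$-filled cubes of the $\ell$-grid, each meeting $\Gamma$, with $u>0$ lattice points in total. Then*

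$$r(\Gamma)\ge(1-\eta)^2\,n\operatorname{vol}(Q)^{1/n}u^{1-1/n}-C_\eta N(\varepsilon+\ell^{-1})R^{n-1},$$

*where $C_\eta$ depends only on $\psi$, $n$ and $\eta$.*

*Proof. Step 1: the transport map.* Let $a$ be a standard Gaussian vector in $\mathbb R^n$, and put

$$h(y)=\mathbb E\max_{v\in Q}(y-a)^Tv.$$

For a vertex $v$ of $Q$, let $p_v(y)$ be the probability that $v$ is the maximizer. These functions are smooth and Lipschitz, with

$$\sum_vp_v=1,\qquad\nabla h=\sum_vv\,p_v.$$

The Hessian $H=D^2h$ is positive semidefinite.

Jensen's inequality gives $h(y)\ge\max_{v\in Q}y^Tv$. So $h(y)-q^Ty$ attains its minimum whenever $q$ is interior to $Q$. The image of $\nabla h$ thus contains the interior of $Q$, and the area formula gives $\int\det H\ge\operatorname{vol}Q$. Choose $\tau=\tau(\eta)$ such that

$$\mu:=\int_{|y|\le\tau}\det H\,dy\ge(1-\eta)\operatorname{vol}Q.$$

Let $\tilde B=B+[0,1)^n$ and $U=\bigcup_{B\in\mathcal B}\tilde B$, so that $\operatorname{vol}U=u$. The transport theorem provides a convex $\tau$-Lipschitz $\varphi$ with

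$$\det H(\nabla\varphi)\,\det D^2\varphi=\mu/u\quad\text{almost everywhere on }U.\tag{7}$$

*Step 2: oscillation of the gradient.* Let $\xi_B$ be the center of $\tilde B$, and fix a subgradient $y_B\in\partial\varphi(\xi_B)$. Define

$$\omega_B=\sup\{|y-y_B|:y\in\partial\varphi(\xi),\ |\xi-\xi_B|_\infty\le2\ell\}.$$

We claim that

$$\sum_{B\in\mathcal B}\omega_B\le C\tau N(R/\ell)^{n-1}.\tag{8}$$

Let $w_i$ be $3n\ell$ times the $i$th coordinate vector, and put

$$\delta_i(B)=\varphi(\xi_B+w_i)+\varphi(\xi_B-w_i)-2\varphi(\xi_B)\ge0.$$

Subtract from $\varphi$ its supporting affine function of slope $y_B$. The result lies between $0$ and $\max_i\delta_i(B)$ on the convex hull of the points $\xi_B\pm w_i$. This hull contains $\{|\xi-\xi_B|_\infty\le3\ell\}$. The subgradient inequality now gives $\omega_B\le\ell^{-1}\sum_i\delta_i(B)$.

Along a row of consecutive grid cubes in direction $i$, the sum of $\delta_i(B)$ telescopes and is at most $C\tau\ell$. The grid cubes meeting one cube of side at most $2R$ form at most $C(R/\ell)^{n-1}$ such rows. All terms are nonnegative, so (8) follows.

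*Step 3: a random independent set.* Let $\theta$ be uniform on $[0,1)^n$ and independent of $a$. Almost surely, Lemma 4 applies to $\xi\mapsto\varphi(\xi+\theta)-a^T\xi$. Let $I$ be the resulting set.

Adjoining a filled cube to $\Gamma$ adds a subspace of dimension at most $\varepsilon\ell^{n-1}$ modulo $W(\Gamma)$. Adjoining only the cubes that meet $I$ therefore shows that

$$r(\Gamma)\ge\sum_{B\in\mathcal B}|I\cap B|-\varepsilon\ell^{n-1}\,\#\{B\in\mathcal B:I\cap B\ne\emptyset\}.\tag{9}$$

Suppose $k\in I\cap B$, and let $v$ be the vertex maximizing $(y_B-a)^Tv$. Then $v':=v(k-v)$ differs from $v$, since otherwise $k\notin I$. Also $|\nabla\varphi(k-v+\theta)-y_B|\le\omega_B$. Comparing the two maximizers gives

$$0\le(y_B-a)^T(v-v')\le\omega_B|v-v'|.$$

A union bound over pairs of vertices gives $\Pr(I\cap B\ne\emptyset)\le C\omega_B$. By (8), the term subtracted in (9) has expectation at most $C\tau N\varepsilon R^{n-1}$.

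Next, rescale one fixed bump function to obtain smooth functions $0\le\chi_B\le1$, supported inside $\tilde B$, with $\int\chi_B\ge(1-\eta)\ell^n$ and $|D^2\chi_B|\le C_\eta\ell^{-2}$. Put $\chi=\sum_B\chi_B$. A union bound gives

$$\Pr(k\in I\mid\theta)\ge1-\sum_vp_v(\nabla\varphi(k+\theta-v)).$$

Multiply by $\chi(k+\theta)$, sum over $k$, and average over $\theta$. Since $\sum_vp_v=1$, we obtain

$$\mathbb E\sum_B|I\cap B|\ge\sum_v\int[\chi(\xi)-\chi(\xi+v)]\,p_v(\nabla\varphi(\xi))\,d\xi.$$

The remainder $\chi_B(\xi)-\chi_B(\xi+v)+v^T\nabla\chi_B(\xi)$ has integral zero and size at most $C_\eta\ell^{-2}$. It is supported where $|\xi-\xi_B|_\infty\le2\ell$. Subtracting the constant $p_v(y_B)$ shows that its integral against $p_v(\nabla\varphi)$ has modulus at most $C_\eta\ell^{n-2}\omega_B$. Using (8) and taking expectations in (9), we conclude that

$$r(\Gamma)\ge-\int\nabla\chi^T\,\nabla h(\nabla\varphi)\,d\xi-C_\eta N(\varepsilon+\ell^{-1})R^{n-1}.\tag{10}$$

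*Step 4: the main term.* For a standard mollification $\varphi_s$ of $\varphi$, integration by parts gives

$$-\int\nabla\chi^T\,\nabla h(\nabla\varphi_s)=\int\chi\operatorname{tr}\big(H(\nabla\varphi_s)D^2\varphi_s\big).$$

The integrand on the right is nonnegative. As $s\to0$, the gradients converge boundedly almost everywhere, and $D^2\varphi_s\to D^2\varphi$ almost everywhere. Fatou's lemma, the arithmetic–geometric mean inequality and (7) give

$$-\int\nabla\chi^T\,\nabla h(\nabla\varphi)\ge\int\chi\operatorname{tr}\big(H(\nabla\varphi)D^2\varphi\big)\ge n(\mu/u)^{1/n}(1-\eta)u.$$

Substituting this in (10) proves the lemma. ∎

### 4.4. Proof of Proposition 2

**(a)** For the upper bound, let $\Gamma_t=tQ\cap\mathbb Z^n$ for integers $t\ge1$. Then $\Gamma_t\ominus\Lambda=\Gamma_{t-1}$. By Ehrhart's theorem, $|\Gamma_t|$ is a polynomial in $t$ with leading term $\operatorname{vol}(Q)t^n$. Hence

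$$r(\Gamma_t)=n\operatorname{vol}(Q)t^{n-1}+O(t^{n-2}).$$

Take the least $t$ with $|\Gamma_t|\ge m$, and any $m$ points of $\Gamma_t$.

For the lower bound, let $|\Gamma|=m=R^n$ and $K=n\operatorname{vol}(Q)^{1/n}$. We may assume $r(\Gamma)\le KR^{n-1}$. Fix $0<\eta<1/2$. Lemma 2 gives a subset $\Gamma'$ with at least $(1-\eta)m$ points, lying in $N=N(\eta)$ cubes of side at most $2R$.

Choose $\varepsilon\le\eta$ and $\ell_0\ge\max_{v\in Q}|v|_\infty$ such that $C_\eta N(\varepsilon+\ell_0^{-1})\le\eta$. These choices do not depend on $\Gamma$ or $m$. For large $m$, Lemma 3 gives grid cubes, $\varepsilon$-filled by $\Gamma'$ and meeting it, with at least $(1-2\eta)m$ lattice points in total. Lemma 5 yields

$$r(\Gamma)\ge r(\Gamma')\ge\big[(1-\eta)^2(1-2\eta)K-\eta\big]\,m^{1-1/n}.$$

Since $\eta$ is arbitrary, (1) follows.

**(b)** After multiplying $\psi$ by a monomial, assume $0\in\Lambda$. Write the lattice generated by $\Lambda$ as $M\mathbb Z^n$, with $|\det M|=\iota$. Then $\psi(x)=\psi_0(M^Tx)$, where $\psi_0$ is irreducible, minimal and aperiodic. Its Newton polytope has volume $\operatorname{vol}(Q)/\iota$.

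A Laurent polynomial is divisible by $\psi$ exactly when its part in each coset of $M\mathbb Z^n$ is. Thus, for coset representatives $k_1,\dots,k_\iota$,

$$r_\psi(\Gamma)=\sum_{i=1}^{\iota}r_{\psi_0}\big(\{k:k_i+Mk\in\Gamma\}\big).$$

Apply (a) to each term. The total error is $o(m^{1-1/n})$, and the sizes $m_i$ of the parts satisfy $\sum_im_i^{1-1/n}\ge m^{1-1/n}$. This proves the lower bound. An optimal set in a single coset gives the upper bound. ∎

## 5. RESULTS ON SPECIFIC SURFACES

### 5.1. Comparison with rectangular bandwidths

Let $\psi$ be irreducible with $\Lambda=\{0,\dots,d\}^n$. A cube of side $s\ge d$ needs $s^n-(s-d)^n$ anchors. By Proposition 2, every set of $s^n$ frequencies needs at least $(nd-o(1))s^{n-1}$. The cubic bandwidths used in [1] are therefore asymptotically optimal among all frequency sets for these surfaces.

Now consider

$$p(x)=\cos2\pi x_1+\dots+\cos2\pi x_n-1.$$

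Up to a unit, it equals $z_1^2+gz_1+1$, where $g$ is a Laurent polynomial in the other variables with at least three terms. A factorization would have roots that are units, which would leave $g$ with at most two terms. So $p$ is irreducible. It vanishes on a hypersurface patch and is aperiodic.

Its Newton polytope has volume $2^n/n!$, so the optimal constant is

$$2n/(n!)^{1/n}\le2e.$$

A rectangle with sides $s_i$ and $m$ points needs

$$m-\prod_i(s_i-2)_+\ge m-(m^{1/n}-2)_+^n=(2n-o(1))\,m^{1-1/n}$$

anchors. For each fixed $n$, the optimal bandwidth thus gains a factor $(n!)^{1/n}$ as $m\to\infty$.

### 5.2. A union on which a non-convex bandwidth wins

Take $n=2$, the polynomial $p$ above, and $\psi(x)=p(x)p(x+\alpha)$ with $\alpha=(1/3,0)$. This $\psi$ is minimal but not aperiodic. Its support contains $(0,1)$, $(0,2)$ and $(1,1)$, so $\Lambda-\Lambda$ generates $\mathbb Z^2$. Its Newton polygon has area $8$. By Ruzsa's theorem, every erosion count, and hence the rank of every convex bandwidth, is at least $(4\sqrt2-o(1))\sqrt m$.

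Let

$$\Gamma=\{k\in3\mathbb Z\times\mathbb Z:|k|_1\le t\},\qquad m=|\Gamma|\sim2t^2/3.$$

Functions of this bandwidth are invariant under the shift by $\alpha$. They vanish on both components as soon as they vanish on one. Therefore

$$r_\psi(\Gamma)=r_p(\Gamma)\le4t=(2\sqrt6+o(1))\sqrt m.$$

Since $2\sqrt6<4\sqrt2$, aperiodicity cannot be replaced by Ruzsa's lattice condition in Proposition 2(a).

## 6. CONCLUSION

On a fixed aperiodic surface, learning a function with $m$ prescribed frequencies takes at least $(n\operatorname{vol}(Q)^{1/n}-o(1))m^{1-1/n}$ labeled samples, and dilates of $Q$ attain this bound. For an individual bandwidth, Hausdorff content determines the number of samples up to a logarithmic factor. These results concern exact rank and make no claim about conditioning. The proof gives no rate for the $o(1)$ term, and we do not know whether the logarithm in Proposition 1 can be removed.
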